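# Exact Minibatch Metropolis-Hastings Needs Half of the Data in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact minibatch Metropolis-Hastings (MH) methods read few data points on average, but a single step may touch the whole dataset. Zhang, Cooper and De Sa determined the optimal order of the *expected* batch size. We determine the optimal *worst-case* batch size in their model. With $N$ data points, an exact method that always reads fewer than $N/2$ of them never accepts a proposal. Slightly more than half is enough. If every energy difference is bounded by $L/N$, where $1\ll L\ll\sqrt N$, then the smallest cap that keeps any fixed fraction of the spectral gap of standard MH is

$$\frac N2+(1+o(1))\,\frac{L\log L}{2\pi}.$$

Our method, *HalfMH*, attains this cap and can be run with expected batch size $O(L^2)$. We also treat $L^2\asymp N$, the scaling of an untempered posterior. The threshold stays in the same place, and we find the limiting optimal spectral gap ratio above it.

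## 1 Introduction

Bayesian inference on $N$ data points calls for samples from a posterior $\pi(\theta)\propto\exp(-\sum_{i=1}^N U_i(\theta))$. MH proposes $\theta'\sim q(\cdot|\theta)$ and accepts with probability $w(\ell)$, where

$$w(t)=\min(1,e^t),\quad \ell=\log\rho+\sum_{i=1}^N x_i,\quad x_i=U_i(\theta)-U_i(\theta'),\quad \rho=\frac{q(\theta|\theta')}{q(\theta'|\theta)}.$$

Minibatch methods evaluate only some of the *energy differences* $x_i$. Such a method is *exact* if $\pi$ is always stationary for it.

Zhang, Cooper and De Sa [19] showed that every inexact method in a broad stateless class is arbitrarily inaccurate on some target. They also introduced the exact method TunaMH. Given bounds on the $|x_i|$ that sum to $L$, it keeps a constant fraction of the spectral gap with expected batch size $O(L^2+L)$. They proved that this order is optimal.

That guarantee concerns the average. TunaMH draws its batch size from a Poisson distribution, so any step may read all $N$ points. Capping the batch at a high quantile looks harmless, but by the inaccuracy theorem of [19], any resulting error can be amplified. This leads to our question: *how small can a hard cap on the batch size be, if the method must stay exact and efficient?*

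We answer it as follows.

- No cap below $N/2$ is possible, however tight the bounds on the energies are. The barrier extends to reversible samplers with data-dependent proposals (Section 2.1).
- HalfMH is exact and efficient with a fixed batch of size $N/2+(1+o(1))L\log L/(2\pi)$. It can also attain the expected batch size $O(L^2)$ (Section 3).
- The term $L\log L/(2\pi)$ is optimal, including its constant. So is the limiting spectral gap ratio of HalfMH (Section 4).

## 2 Preliminaries and Limits of Capped Minibatch MH

We use the stateless, energy-difference-based model of [19, Algorithm 1].

**Assumption 1.** There are known constants $c_i>0$ with sum $C$, and a known symmetric function $M$, such that $|U_i(\theta)-U_i(\theta')|\le c_iM(\theta,\theta')$.

Fix a proposed pair with $M>0$, and put $a_i=c_iM$ and $L=CM$. We say the bounds are *equal* if every $a_i$ is $a=L/N$. The lower bound of [19] is proved in this case.

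A *test* is a randomized algorithm that receives $N$, $\rho>0$ and the $a_i$. It evaluates some of the $x_i\in[-a_i,a_i]$, possibly adaptively, and then accepts or rejects. Its batch size $B$ is the number of evaluations, which is the only cost we count. It has *cap* $m$ if $B\le m$ always. Let $f_\rho(x)$ be its acceptance probability.

A test is exact for all targets and proposals if and only if

$$f_\rho(x)=e^{\ell}f_{1/\rho}(-x)\quad\text{for all }\rho,x. \tag{1}$$

An exact test guarantees a spectral gap of at least $\kappa$ times that of standard MH if and only if

$$f_\rho(x)\ge\kappa\,w(\ell)\quad\text{for all }\rho,x. \tag{2}$$

Indeed, (1) is detailed balance, and (2) compares the two Dirichlet forms. Conversely, every pair $(\rho,x)$ occurs in a two-state chain. There, stationarity is the same as (1), and the ratio of the gaps is $f_\rho(x)/w(\ell)$.

**Definition 1.** For equal bounds, $\kappa^*(N,m,L)$ is the supremum of the $\kappa$ for which some test with cap $m$ satisfies (1) and (2).

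Throughout, $y_i=e^{x_i}$, $y^S=\prod_{i\in S}y_i$, and $\Phi$ is the standard normal distribution function. We write $\bar x_S$ and $\sigma_S^2$ for the mean and variance of $(x_i)_{i\in S}$, both normalized by $|S|$.

### 2.1 The Need for Half of the Data

**Theorem 1.** *For any positive bounds $a_i$, an exact test with cap $m<N/2$ rejects every input with probability one.*

The proof (Appendix A) expands $f_\rho$ in the monomials $y^S$. The cap allows only $|S|\le m$. Detailed balance replaces each $S$ by its complement, so it also forces $|S|\ge N-m$. The first step is the polynomial method of query complexity [12]. The second is modeled on Smolensky's multiplication by the full monomial [17].

The same argument covers samplers that use gradients or data-dependent proposals.

**Statement 1.** *Consider Bayesian logistic regression with known features $z_1,\dots,z_N\in\mathbb R^d$, any $d$ of which are linearly independent, and a proper prior. Suppose a Markov kernel on $\mathbb R^d$ learns about the labels only by reading at most $m<(N-d+1)/2$ of them per step. If it is reversible with respect to the posterior for every labeling, then from stationarity it almost surely never moves.*

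The barrier ends at exactly one half. For equal bounds and even $N$, read a uniformly random half $S$ and accept with probability

$$\min(1,\rho)\,e^{-L/2}\,y^S. \tag{3}$$

This test satisfies (1), because the complement of $S$ is also a uniformly random half. However, it accepts exponentially rarely. Our main task is to find how many more points an efficient test needs.

### 2.2 Issues with Existing Methods

**TunaMH, Scalable MH and MH-SS** [19, 4, 13] are exact, but they use Poisson batch sizes and may read every point. Yuan and Wang [18] sharpened the gap guarantee of TunaMH without changing its batch size.

**Sequential and Barker-type tests** [9, 16] rely on normal approximations and are inexact. See [1] for a survey.

**The penalty method** of Ceperley and Dewing [3] is exact when the log ratio is observed with Gaussian noise of known variance. For a batch $S$ of size $m$ drawn without replacement, its plug-in version accepts with probability

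$$g_{\rm pen}=w\Big(\log\rho+N\bar x_S-\tfrac12N^2\sigma_S^2\big(\tfrac1m-\tfrac1N\big)\Big). \tag{4}$$

Plug-in penalty rules are in general inexact [11].

**Earlier lower bounds** concern the expected batch size [19] or the total work per effective sample [8]. To our knowledge, the optimal cap has not been determined before.

## 3 HalfMH: Exact MH with a Fixed Batch Size

For a polynomial $P(y)=\sum_k\alpha_ky^k$ of degree at most $j$, its *polar form* [14] in $j$ variables is

$$P[y_1,\dots,y_j]=\sum_k\alpha_k\,\frac{e_k(y_1,\dots,y_j)}{\binom jk},$$

where $e_k$ is the elementary symmetric polynomial. If $\deg P\le m$, the polar form on a uniform batch of size $m$ is an unbiased estimate of the polar form on the full data. The latter satisfies (1) whenever

$$P_\rho(y)=\rho\,y^NP_{1/\rho}(1/y). \tag{5}$$

Rule (3) is the case of a single monomial $y^{N/2}$. HalfMH uses a band of about $(L\log L)/\pi$ monomials around it, chosen so that $P_\rho(y)$ approximates a smoothed version of $\min(1,\rho y^N)$.

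The difficulty is that the polar form must lie in $[0,1]$ for *every* batch. We show that polarization acts like a backward heat flow, run for a time proportional to the batch variance. We compensate by smoothing the polynomial for a time $v$ estimated from a small pilot set. Averaging over all pilots inside the batch then controls the estimation error deterministically.

> **Algorithm 1: HalfMH (accept/reject step)**
>
> **given:** $\rho$, batch size $m$, pilot size $D$, and the polynomials $P_{\rho,v}$ of Lemma 3, built for $N-D$ points, cap $m-D$ and per-point bound $a$
>
> 1. **sample** a uniform set $S$ of $m$ indices and evaluate $x_i$ for $i\in S$
> 2. **for** each $J\subset S$ with $|J|=D$, set $\rho_J=\rho\,y^J$ and $v_J=N^2\sigma_J^2/m$
> 3. **compute** $g=\binom mD^{-1}\sum_J P_{\rho_J,v_J}\big[(y_i)_{i\in S\setminus J}\big]$
> 4. **accept** with probability $g$

**Theorem 2.** *Fix $\tau>1$, $V>0$ and $\epsilon\in(0,1)$. There are constants $D$ and $L_0$ for which the following holds. Suppose the bounds are equal, $L\ge L_0$, $L^2\le VN$, and*

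$$\frac N2+\tau\frac{L\log L}{2\pi}\le m\le N.$$

*Then $(1-\epsilon)g_{\rm pen}\le g\le g_{\rm pen}$ for every batch, HalfMH is exact, and*

$$f_\rho(x)\ge(1-\epsilon)\,2\Phi(-\sqrt\nu/2)\,w(\ell),\qquad \nu=N^2\sigma^2\Big(\frac1m-\frac1N\Big)\le L^2\Big(\frac1m-\frac1N\Big),$$

*where $\sigma^2$ is the variance of $x_1,\dots,x_N$.*

The proof is in Appendix B. The theorem says that, just above half of the data, an arbitrarily small relative change makes the plug-in rule (4) exact. It needs no distributional assumption on the data.

For example, let $L^2=N\to\infty$ and $m\sim N/2$. HalfMH guarantees a gap ratio arbitrarily close to $2\Phi(-1/2)\approx0.617$. With the same batch size in expectation, the guarantee for TunaMH is about $0.013$ by [19, Theorem 2] and about $0.255$ by [18, Proposition 5].

When $N\gg L^2$, most of the batch can usually be left unread.

**Theorem 3.** *For every $\tau>1$ and $\kappa\in(0,1)$ there is a constant $K$ for which the following holds. If the bounds are equal, $L\ge K$ and $N\ge KL^2$, then some exact test has gap ratio at least $\kappa$ and satisfies, on every input,*

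$$B\le\Big\lceil\frac N2+\tau\frac{L\log L}{2\pi}\Big\rceil\qquad\text{and}\qquad\mathbf E[B]\le KL^2.$$

The cap is therefore compatible with the order of expected batch size that [19] proves optimal. The proof is in Appendix C.

## 4 The Optimal Worst-Case Batch Size

We prove two converses, in Appendices D and E. The first locates the threshold.

**Theorem 4.** *For all $N$, all $L>0$ and all $m$ with $N/2\le m\le N$,*

$$\kappa^*(N,m,L)\le2\exp\Big(\frac{L^2}{4N}-\frac{2L}{e\pi}\,e^{-\pi(2m-N)/L}\Big).$$

The proof turns an efficient test into a low-degree polynomial that decays exponentially away from one point. The extra logarithm in the degree of such polynomials is familiar from Ivanov and Totik [7]. We give a direct argument that yields the constant.

The second converse shows that no capped test beats the penalty method in the limit.

**Theorem 5.** *If $L\to\infty$, $L^2/N\to s\in[0,\infty)$ and $m/N\to\alpha\in[\frac12,1]$, then*

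$$\limsup\kappa^*(N,m,L)\le2\Phi\Big(-\tfrac12\sqrt{s(1-\alpha)/\alpha}\Big).$$

Combining Theorems 1, 2, 4 and 5 gives a sharp threshold.

**Corollary 1.** *Let $L\to\infty$, $L^2/N\to s\in[0,\infty)$ and $m/N\to\alpha$. Write $m=N/2+\tau L\log L/(2\pi)$. Then*

$$\kappa^*(N,m,L)\to\begin{cases}0&\text{if }\limsup\tau<1,\\ 2\Phi\big(-\frac12\sqrt{s(1-\alpha)/\alpha}\big)&\text{if }\liminf\tau>1.\end{cases}$$

*In particular, for any fixed $0<\kappa<2\Phi(-\sqrt s/2)$, the smallest cap that allows gap ratio $\kappa$ is $N/2+(1+o(1))L\log L/(2\pi)$.*

The case $s=0$ covers every $\kappa\in(0,1)$. The case $s>0$ arises when $C\asymp N$ and proposals have the posterior scale $M\asymp N^{-1/2}$.

The leading term does not depend on the bounds being equal (Appendix F).

**Corollary 2.** *Let $N\to\infty$, with arbitrary positive bounds whose sum is $L=o(\sqrt N)$. For every fixed $\kappa\in(0,1)$, the smallest cap that allows gap ratio $\kappa$ is $(\frac12+o(1))N$.*

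## 5 Conclusion and Future Work

The expected batch size of exact stateless MH can be independent of $N$. Its worst-case batch size can be reduced to essentially $N/2$ and no further. For equal bounds, we found the second-order term and the best spectral gap beyond it.

These results concern strict exactness and count only energy evaluations. We have not optimized the arithmetic cost or numerical stability of HalfMH. The lower bounds do not cover non-reversible processes such as the Zig-Zag sampler [2], which reads one data point per proposed event. The width of the threshold and the second-order term for unequal bounds remain open.

## References

[1] R. Bardenet, A. Doucet, C. Holmes. On Markov chain Monte Carlo methods for tall data. *JMLR*, 2017.

[2] J. Bierkens, P. Fearnhead, G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.

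[3] D. Ceperley, M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 1999.

[4] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Scalable Metropolis-Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[7] K. Ivanov, V. Totik. Fast decreasing polynomials. *Constr. Approx.*, 1990.

[8] J. Johndrow, N. Pillai, A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.

[9] A. Korattikara, Y. Chen, M. Welling. Austerity in MCMC land: cutting the Metropolis-Hastings budget. *ICML*, 2014.

[10] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms*, 2011.

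[11] G. Nicholls, C. Fox, A. Muir Watt. Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857.

[12] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[13] E. Prado, C. Nemeth, C. Sherlock. Metropolis-Hastings with scalable subsampling. arXiv:2407.19602.

[14] L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design*, 1989.

[15] B. Roos. On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices. *Proc. AMS*, 2015.

[16] D. Seita, X. Pan, H. Chen, J. Canny. An efficient minibatch acceptance test for Metropolis-Hastings. arXiv:1610.06848.

[17] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

[18] W. Yuan, G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.

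[19] R. Zhang, A. F. Cooper, C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020. arXiv:2006.11677.

## A Proofs of Theorem 1 and Statement 1

Let $\Omega=\prod_{i=1}^N\{x_i^0,x_i^1\}$, where $x_i^0\ne x_i^1$. A function on $\Omega$ has *degree at most $m$* if it is a linear combination of functions that each depend on at most $m$ coordinates.

Any output probability of an algorithm with cap $m$ has degree at most $m$. Indeed, for fixed internal randomness, the indicator of an output event is a sum over the leaves of a decision tree of depth at most $m$. Averaging over the randomness stays in the same finite-dimensional space.

**Lemma 1.** *If $f$ and $\tilde f$ have degree at most $m$ on $\Omega$ and $f=\rho\,y^{[N]}\tilde f$, then $f$ lies in the span of $\{y^S:N-m\le|S|\le m\}$.*

*Proof.* Both $\{1,y_i\}$ and $\{1,1/y_i\}$ are bases for the functions of coordinate $i$. So the $y^S$ form a basis for the functions on $\Omega$, and $f$ involves only $|S|\le m$. Likewise, $\tilde f$ is a combination of the $1/y^S$ with $|S|\le m$. Hence $y^{[N]}\tilde f$ involves only the $y^S$ with $|S|\ge N-m$. The two expansions of $f$ must agree. ∎

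*Proof of Theorem 1.* Every admissible input belongs to some such $\Omega\subset\prod_i[-a_i,a_i]$. Apply Lemma 1 to $f_\rho(x)$ and $f_{1/\rho}(-x)$. When $m<N/2$, the span is $\{0\}$. ∎

*Proof of Statement 1.* Let $\mu$ be the prior, and let $T_b$ be the kernel for labels $b\in\{0,1\}^N$. Put $\Gamma_b(d\theta,d\theta')=\mu(d\theta)T_b(\theta,d\theta')$. Let $\Gamma$ be the sum of all the $\Gamma_b$ and their transposes, and let $k_b=d\Gamma_b/d\Gamma$.

For each measurable $E$, the function $b\mapsto\Gamma_b(E)$ has degree at most $m$. This property is a finite system of linear equations. So it also holds for $b\mapsto k_b(\theta,\theta')$ and $b\mapsto k_b(\theta',\theta)$ at $\Gamma$-almost every pair.

Reversibility gives $k_b(\theta,\theta')=e^{\sum_ix_i}k_b(\theta',\theta)$ almost everywhere, where $x_i$ is the $i$th log-likelihood ratio. Flipping $b_i$ changes $x_i$ by $\pm z_i^\top(\theta'-\theta)$. When $\theta\neq\theta'$, this is nonzero for at least $N-d+1>2m$ indices. Fix the other labels and apply Lemma 1 to these indices. It gives $k_b=0$ almost everywhere off the diagonal. ∎

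## B Proof of Theorem 2

Fix $\tau_0>1$, $V>0$ and $\varepsilon\in(0,1/5)$. Call $(N,m,L)$ *admissible* if $L^2\le VN$ and $N/2+\tau_0L\log L/(2\pi)\le m\le N$.

Asymptotic notation refers to $L\to\infty$. It is uniform over admissible $N$ and $m$, over $\rho$ and $x$, and over $v\in[0,2V]$. Note that $Na^2\le V$ and $a\le V/L\to0$. We often use

$$w(t)w(t')\le w(t+t')\le w(t)e^{|t'|}.$$

### B.1 An entire acceptance rule

**Lemma 2.** *For every $\lambda>1/\pi$ there is an entire function $\Psi$, real on $\mathbb R$, such that:*

*(a) $\Psi(z)=e^z\Psi(-z)$;*

*(b) $(1-3\varepsilon)w\le\Psi\le(1-\varepsilon)w$ on $\mathbb R$;*

*(c) $|\Psi(t+it')|\le A\,w(t)\exp\big(\lambda|t'|\log(1+|t'|)\big)$ for some constant $A$ and all real $t,t'$.*

*Proof.* Choose $\beta\in(1/\lambda,\pi)$ and $h\in(\frac12,\frac\pi{2\beta})$. Define

$$\phi_\eta(z)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{izu-\eta\cosh\beta u}}{u^2+1/4}\,du.$$

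For $\eta>0$ this function is entire, even, and real on $\mathbb R$. For $\eta=0$ and real $t$, it equals $e^{-|t|/2}$.

In the strip $0\le\operatorname{Im}u\le h$ we have $\operatorname{Re}\cosh\beta u\ge\cos(\beta h)\cosh(\beta\operatorname{Re}u)>0$. Moving the contour past the pole at $i/2$ gives

$$e^{z/2}\phi_\eta(z)=e^{-\eta\cos(\beta/2)}+\frac{e^{-(h-1/2)z}}{2\pi}\int_{\mathbb R}\frac{e^{izu-\eta\cosh\beta(u+ih)}}{(u+ih)^2+1/4}\,du. \tag{6}$$

This identity also holds for $\eta=0$ and real $z\ge0$. Subtracting that case and applying dominated convergence shows that $\sup_{t\ge0}|e^{t/2}\phi_\eta(t)-1|\to0$ as $\eta\downarrow0$.

Fix $\eta>0$ that makes this supremum at most $\varepsilon$, and set $\Psi(z)=(1-2\varepsilon)e^{z/2}\phi_\eta(z)$. Evenness gives (a), and (b) holds for $t\ge0$.

For $z=t+it'$, the numerator of the integrand in (6) has modulus at most

$$\sup_{u\ge0}\exp\big(|t'|u-\tfrac12\eta\cos(\beta h)e^{\beta u}\big)\le\exp\big(\beta^{-1}|t'|\log(1+|t'|)+O(|t'|)\big).$$

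Since $\beta^{-1}<\lambda$, this gives (c) for $t\ge0$. Property (a) extends (b) and (c) to $t<0$. ∎

Fix $\lambda\in(1/\pi,\tau_0/\pi)$ and the corresponding $\Psi$. By (c), for every $\delta>0$ the function $F(z)=\Psi(t+z)$ satisfies

$$|F(z)|\le A_\delta\,w(t)\,e^{\delta|z|^2}\qquad(z\in\mathbb C), \tag{7}$$

with $A_\delta$ independent of $t$. For any entire $F$ satisfying (7), Cauchy's estimate on the circle $|z|^2=k/(2\delta)$ gives

$$|F^{(k)}(0)|/k!\le A_\delta\,w(t)\,(2e\delta/k)^{k/2}\qquad(k\ge1). \tag{8}$$

Let $Z$ be standard normal. Define $H_u\Psi(t)=\mathbf E\,\Psi(t+\sqrt u\,Z)$, where $\sqrt u$ is imaginary if $u<0$. By (8) with small $\delta$, we may integrate the Taylor series term by term. This gives

$$H_u\Psi=\sum_{j\ge0}\frac{(u/2)^j}{j!}\Psi^{(2j)},\qquad H_uH_v\Psi=H_{u+v}\Psi.$$

The function $H_u\Psi(t+z)$ is entire in $(u,z)$ and is $O(w(t))$ on bounded sets. So for bounded $u$, $u'$ and $t-t'$,

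$$|H_u\Psi(t)-H_{u'}\Psi(t')|=O\big(|u-u'|+|t-t'|\big)\,w(t). \tag{9}$$

For $v\in[0,2V]$, put

$$\Psi_v(z)=H_v\Psi(z-v/2)=\mathbf E\,\Psi(z+\zeta),\qquad\zeta\sim\mathcal N(-v/2,v).$$

Weighting the law of $\zeta$ by $e^\zeta$ gives the law of $-\zeta$, so $\Psi_v$ satisfies (a). It also satisfies (c), and hence (7), uniformly in $v$. Finally,

$$\Psi_v(t)\ge(1-3\varepsilon)\,w(t)\,\mathbf E\,w(\zeta)=(1-3\varepsilon)\,2\Phi(-\sqrt v/2)\,w(t). \tag{10}$$

### B.2 Polynomials in a narrow band

Let $I=[e^{-a},e^a]$.

**Lemma 3.** *For admissible $(N,m,L)$ with $L$ large, there are real polynomials $P_{\rho,v}$ of degree at most $m$ that satisfy (5) for each $v$ and have the following property. For $y\in I$, put $t=\log\rho+N\log y$ and $p(z)=P_{\rho,v}(y(1+z/N))$. Then:*

*(i) for each $\delta>0$, $p$ satisfies (7) with a uniform constant once $L$ is large enough;*

*(ii) $p(z)=\Psi_v(t+z)+o(w(t))$ uniformly for $z$ in bounded sets.*

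*Proof.* Let $r$ be the largest integer at most $\tau_0L\log L/\pi$ with the same parity as $N$, and let $n=(N-r)/2$. Then $n\ge0$ for large $L$, and $n+r\le m$. Put $F_\rho(y)=\Psi_v(\log\rho+N\log y)$ and $w_0=\min(1,\rho)$.

**Approximation.** We use Bernstein's ellipse argument. Since $\lambda<\tau_0/\pi$, there are constants $0<h'<h$ with

$$\lambda\sinh h<\tau_0(h-h')/\pi. \tag{11}$$

Let $\mathcal E_h$ be the filled ellipse of points $y=\cosh a+\sinh a\cos\vartheta$ with $|\operatorname{Im}\vartheta|\le h$. On it, $N\log y=L\cos\vartheta+O(1)$. Hence $|y|^{\pm n}=e^{O(L)}$ there, and (c) gives

$$|y^{-n}F_\rho(y)|\le G:=w_0\exp\big((\lambda\sinh h+o(1))L\log L\big).$$

Expand $y^{-n}F_\rho(y)$ in the functions $\cos k\vartheta$, each of which is a polynomial of degree $k$ in $y$. By shifting the contour, the $k$th coefficient is at most $2Ge^{-kh}$ in absolute value. Also $|\cos k\vartheta|\le e^{kh'}$ on $\mathcal E_{h'}$.

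Truncate the expansion after degree $r$ and multiply by $y^n$. The result is a real polynomial $Q_\rho$ with exponents in $[n,N-n]$. By (11), for some constant $c>0$,

$$|Q_\rho-F_\rho|\le w_0e^{-2cL\log L}\quad\text{on }\mathcal E_{h'}.$$

**Symmetrization.** Set

$$P_{\rho,v}(y)=\tfrac12\big(Q_\rho(y)+\rho y^NQ_{1/\rho}(1/y)\big).$$

This has exponents in $[n,N-n]$ and satisfies (5). By (a), $F_\rho$ also satisfies (5). For large $L$, inversion maps $\mathcal E_{h'/2}$ into $\mathcal E_{h'}$, because $1/y=2-y+O(a^2)$. Since $\rho\min(1,1/\rho)=w_0$, we obtain

$$|P_{\rho,v}-F_\rho|\le w_0e^{-cL\log L}\quad\text{on }\mathcal E_{h'/2}.$$

**Small $z$.** There is a constant $c'>0$ such that $y(1+z/N)\in\mathcal E_{h'/2}$ whenever $y\in I$ and $|z|\le c'L$. Also $w_0\le e^Lw(t)$. For these $z$,

$$p(z)=\Psi_v\big(t+N\log(1+z/N)\big)+o(w(t)).$$

This proves (ii). It also proves (i) in this range, because $|N\log(1+z/N)|\le2|z|$.

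**Large $z$.** Write $P_{\rho,v}=y^nR(y)$. Then $\deg R\le r$ and $|R|\le w_0e^{O(L)}$ on $I$. The Chebyshev coefficients of $R$ on $I$ obey a bound of the same form. The $k$th Chebyshev polynomial has modulus at most $(1+2|u|)^k$ at $u\in\mathbb C$. So for $|z|>c'L$,

$$|p(z)|\le w(t)\exp\big(O(L)+|z|+r\log(3+4|z|/L)\big)\le w(t)\,e^{O(|z|\log L)}.$$

For large $L$, this is at most $w(t)e^{\delta|z|^2}$. ∎

### B.3 Polarization as a backward heat flow

The polar form is the unique symmetric polynomial that is affine in each variable and equals $P$ on the diagonal. Uniqueness has three consequences:

- Polarization commutes with affine changes of variable.
- Averaging the polar form over all subsets of a given size $m\ge\deg P$ gives the polar form on the whole set.
- Identity (5) implies

$$P_\rho[y_1,\dots,y_N]=\rho\,y^{[N]}\,P_{1/\rho}[1/y_1,\dots,1/y_N]. \tag{12}$$

**Lemma 4.** *Let $m\le|S|\le N$. Put $t=\log\rho+N\bar x_S+N\sigma_S^2/2$ and $u=N^2\sigma_S^2/|S|$. Then*

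$$P_{\rho,v}[(y_i)_{i\in S}]=H_{v-u}\Psi(t-v/2)+o(w(t)).$$

*Proof.* Let $j=|S|$, and let $\bar y$ be the mean of the $y_i$ over $S$. Put

$$t_0=\log\rho+N\log\bar y,\qquad\xi_i=N(y_i/\bar y-1),\qquad u'=j^{-2}\sum_{i\in S}\xi_i^2.$$

Taylor expansion gives $t_0=t+O(Na^3)=t+o(1)$ and $\xi_i=N(x_i-\bar x_S)+O(1)$. Hence $u'=u+o(1)$, where $u\le2V$, and $\max_i|\xi_i|/j=o(1)$. Also $\sum_i\xi_i=0$.

Write $P_{\rho,v}(\bar y(1+z/N))=\sum_kp_kz^k$. By the affine change of variable,

$$P_{\rho,v}[(y_i)_{i\in S}]=\sum_kp_k\,\frac{e_k(\xi)}{\binom jk}. \tag{13}$$

We bound $e_k(\xi)$ through its generating function; see [15] for estimates of this kind. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and the $\xi_i$ sum to zero,

$$\Big|\prod_{i\in S}(1+\xi_iz/j)\Big|\le e^{u'|z|^2/2}.$$

Cauchy's estimate gives $|e_k(\xi)|/j^k\le(eu'/k)^{k/2}$. Combining this with $\binom jk\ge(j/k)^k$, Lemma 3(i) and (8), we get

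$$\Big|p_k\,\frac{e_k(\xi)}{\binom jk}\Big|\le A_\delta\,w(t_0)\,(2e^2\delta u')^{k/2}\qquad(k\ge1). \tag{14}$$

For a small fixed $\delta$, the right side is $O(2^{-k})w(t)$. We may therefore pass to the limit in (13) term by term.

Fix $k$. Lemma 3(ii) gives $p_k=\Psi_v^{(k)}(t_0)/k!+o(w(t))$. The generating product equals $e^{-uz^2/2}+o(1)$ on bounded sets, so $e_k(\xi)/\binom jk=\mathbf E(i\sqrt uZ)^k+o(1)$. Thus (13) equals $H_{-u}\Psi_v(t_0)+o(w(t))$. The identity $H_{-u}H_v=H_{v-u}$ and (9) finish the proof. ∎

### B.4 Concluding the proof

Take $\tau_0=(1+\tau)/2$ and $\varepsilon=\epsilon/5$. For fixed $D$ and large $L$, the triple $(N-D,\,m-D,\,(N-D)a)$ is admissible. Algorithm 1 uses the polynomials for this triple.

Deleting the $D$ pilot points, replacing $N$ by $N-D$, and replacing $\rho$ by $\rho_J$ changes the quantities $t$ and $u$ of Lemma 4 by $O(Da)=o(1)$.

**The number $g$ is a probability.** Fix any batch $S$, and let $t$ and $u$ be as in Lemma 4 for $S$ and the original $N$ and $\rho$. Lemma 4 and (9) give

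$$g=\mathbf E_J\,H_{v_J-u}\Psi(t-v_J/2)+o(w(t)),$$

where $J$ is a uniform $D$-subset of $S$. The means of $x_i$ and $x_i^2$ over $J$ have variances at most $a^2/D$ and $a^4/D$. So $\mathbf E_J|\sigma_J^2-\sigma_S^2|\le3a^2/\sqrt D$, and therefore $\mathbf E_J|v_J-u|\le6V/\sqrt D$. By (9),

$$g=\Psi(t-u/2)+\big(O(D^{-1/2})+o(1)\big)\,w(t-u/2),$$

with an implied constant independent of $D$. Now $w(t-u/2)=g_{\rm pen}$. Choose $D$ large and then $L$ large. Lemma 2(b) gives $(1-4\varepsilon)g_{\rm pen}\le g\le g_{\rm pen}$.

**Exactness.** We can sample $J$ first and then sample $S\setminus J$ uniformly from its complement. Hence

$$f_\rho(x)=\mathbf E_J\,P_{\rho_J,v_J}[(y_i)_{i\notin J}], \tag{15}$$

where $J$ is now a uniform $D$-subset of $[N]$. The substitution $(\rho,x)\mapsto(1/\rho,-x)$ inverts $\rho_J$ and leaves $v_J$ unchanged. So (12), applied in $N-D$ variables, gives (1) for each $J$ separately.

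**Efficiency.** Apply Lemma 4 to (15), and average over the pilot as before. With $u=N\sigma^2$ and $v=N^2\sigma^2/m$, we get

$$f_\rho(x)=H_{v-u}\Psi\big(\ell+u/2-v/2\big)+\big(O(D^{-1/2})+o(1)\big)\,w(\ell).$$

The main term is $\Psi_\nu(\ell)$ with $\nu=v-u\le V$. By (10), enlarging $D$ and $L_0$ if necessary gives the stated bound. ∎

## C Proof of Theorem 3

Use Appendix B with $\tau_0=\tau$, $V=1$ and $1-4\varepsilon\ge\kappa$. Let $m$ be the stated cap, let $P=P_{\rho,0}$, and use no pilot.

We will realize the acceptance probability $f_\rho(x)=P[y_1,\dots,y_N]$. It is exact by (12). By Lemma 4 and (9), it equals $\Psi(\ell)+(O(L^2/N)+o(1))w(\ell)$, which is at least $\kappa w(\ell)$ when $K$ is large.

Put $W(y)=w(\log\rho+N\log y)$. For large $L$, Lemma 3 and (8) with $\delta=1$ give a constant $K_1$ such that, for $y\in I$ and $k\ge1$,

$$(1-4\varepsilon)W(y)\le P(y)\le(1-\tfrac\varepsilon2)W(y),\qquad\frac{|P^{(k)}(y)|}{k!}\le W(y)\Big(\frac{K_1N}{\sqrt k}\Big)^k. \tag{16}$$

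In particular, every number within $\varepsilon W(y)/2$ of $P(y)$ lies in $[0,1]$.

Draw a uniform set $S$ of size $m$ without evaluating it, and let $\bar y$ be the mean of the $y_i$ over $S$. All evaluations below lie in $S$ and are cached within the step, so $B\le m$. It suffices to accept with conditional probability $g=P[(y_i)_{i\in S}]$.

**A coin with probability $P(\bar y)$.** We sample a random Taylor term and then symmetrize, in the spirit of reverse-martingale Bernoulli factories [10].

Draw $k\ge1$ with probability $2^{-k}$. Draw $k+1$ blocks of $n_0$ independent uniform indices from $S$. Let $Y_0,\dots,Y_k$ be the block means of the $y_i$, and set

$$X=P(Y_0)+2^k\frac{P^{(k)}(Y_0)}{k!}\prod_{l=1}^k(Y_l-Y_0).$$

Taylor's formula gives $\mathbf E X=P(\bar y)$. Let $\bar X$ be the average of $X$ over all orderings of the $(k+1)n_0$ draws. By exchangeability, $\mathbf E\bar X=P(\bar y)$.

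We claim that $\bar X\in[0,1]$ always. Fix $k$ and the drawn values, and let $Y$ be their overall mean. Under a random ordering, put $\zeta_l=N(Y_l-Y)$, and let $\eta=L/\sqrt{n_0}\le1$.

Hoeffding's bound for sampling without replacement [6] gives $\mathbf Ee^{t\zeta_l}\le e^{t^2\eta^2}$ for all real $t$. Thus $\|\zeta_l\|_{2k}=O(\eta\sqrt k)$ for every $k\ge1$, and $\|e^{2|\zeta_0|}\|_2=O(1)$. Moreover, $W\le W(Y)e^{2|\zeta_0|}$ between $Y$ and $Y_0$. By (16), the mean value theorem and Hölder's inequality,

$$|\bar X-P(Y)|\le\big(K_2\eta+(K_2\eta)^k\big)\,W(Y)$$

for a constant $K_2$ independent of $k$. Choose $n_0=O(L^2)$ with $K_2\eta\le\varepsilon/4$. The claim follows. Accepting with probability $\bar X$ gives the desired coin, using at most $3n_0$ evaluations in expectation.

**Correcting $P(\bar y)$ to $g$.** In (13), the term $k=0$ is $P(\bar y)$ and the term $k=1$ vanishes. Also $|\xi_i|\le3L$, so $u'\le9L^2/m$. For large $K$, summing (14) over $k\ge2$ with $\delta=1$ gives

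$$|g-P(\bar y)|\le K_3\,(L^2/m)\,W(\bar y),$$

with $K_3$ independent of $K$. Set $\omega=2K_3L^2/(\varepsilon m)$, which is at most one for large $K$.

With probability $1-\omega$, use the coin above. Otherwise, read all of $S$ and accept with probability $P(\bar y)+(g-P(\bar y))/\omega$, which lies in $[0,1]$ by (16). The overall acceptance probability is $g$, and $\mathbf E[B]\le3n_0+\omega m=O(L^2)$. ∎

## D Proof of Theorem 4

Let a test with cap $m$ satisfy (1) and (2). Put $r=2m-N$ and $\Delta=\sum_ix_i$, and take $\rho=1$.

**Reducing to one variable.** On $\{-a,a\}^N$, Lemma 1 gives $f_1=\sum_S\alpha_Sy^S$, summed over $N-m\le|S|\le m$. By (1), $\alpha_S=\alpha_{[N]\setminus S}$. So $P(y)=\sum_S\alpha_Sy^{|S|}$ satisfies $P(y)=y^NP(1/y)$.

For $y\in[e^{-a},e^a]$, choose the $x_i\in\{-a,a\}$ independently with $\mathbf E y_i=y$. Then $P(y)=\mathbf Ef_1\in[0,1]$. It follows that $P(y)\le\min(1,y^N)$, and therefore

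$$0\le P(y)P(1/y)\le e^{-N|\log y|}.$$

The product $P(y)P(1/y)$ is a polynomial of degree at most $r$ in $y+1/y=2+4\sinh^2(\frac12\log y)$. Substitute

$$\sinh(\tfrac12\log y)=\sinh(a/2)\sin\vartheta.$$

Convexity of $\sinh$ on $[0,\infty)$ gives $|\log y|\ge a|\sin\vartheta|$. We obtain a real trigonometric polynomial $R$ of degree at most $2r$ with

$$R(0)=P(1)^2,\qquad|R(\vartheta)|\le e^{-L|\sin\vartheta|}\quad(\vartheta\in\mathbb R).$$

**Bounding $P(1)$ from above.** Let $0<h\le2$. The harmonic extension of $|\sin\vartheta|$ to the point $e^{-h+i\vartheta}$ of the unit disk is

$$\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{e^{-2kh}\cos2k\vartheta}{4k^2-1}\ \ge\ \frac2\pi\sinh h\,\log\coth\frac h2\ \ge\ \frac{2h}\pi\log\frac2h.$$

The middle expression is the value of the left side at $\vartheta=0$.

The function $e^{2ir\vartheta}R(\vartheta)$ is a polynomial in $e^{i\vartheta}$, so the logarithm of its modulus is subharmonic in the disk. Therefore

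$$\log|R(\vartheta+ih)|\le2rh-\frac{2Lh}\pi\log\frac2h.$$

Since $R$ is real, the same bound holds at $\vartheta-ih$. By the maximum principle on an annulus, it holds at $0$ as well. Taking $h=2e^{-1-\pi r/L}$ gives

$$P(1)\le\exp\Big(-\frac{2L}{e\pi}e^{-\pi r/L}\Big).$$

**Bounding $P(1)$ from below.** When $\mathbf Ey_i=1$, we have $\mathbf Ee^\Delta=1$ and $\mathbf Ee^{\Delta/2}=\cosh(a/2)^{-N}\ge e^{-L^2/(8N)}$. By Cauchy-Schwarz,

$$(\mathbf Ee^{\Delta/2})^2\le\mathbf E\,w(\Delta)\cdot\mathbf E\max(1,e^\Delta)\le2\,\mathbf E\,w(\Delta).$$

So (2) gives $P(1)\ge\frac\kappa2e^{-L^2/(4N)}$. Comparing the two bounds proves the theorem. ∎

## E Proof of Theorem 5

Put $\nu=s(1-\alpha)/\alpha$. If $\nu=0$, the claim is that $\limsup\kappa^*\le1$, which is immediate. So let $\nu>0$, and take a sequence of exact tests whose gap ratios tend to $\kappa=\limsup\kappa^*$.

**Removing adaptivity.** Permute the input uniformly at random before running each test. This preserves (1) and (2). Pad the test so that it makes exactly $m$ distinct evaluations.

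On an input in $\{-a,a\}^N$, the answers form a sample without replacement. Given their sum, their order is uniform. Hence, for $\rho=1$, the acceptance probability is $\mathbf E\,g_N(\hat\Delta)$. Here $\hat\Delta$ is $N/m$ times the sum of the answers, and $g_N$ is a $[0,1]$-valued function that does not depend on the input. The lattice carrying $\hat\Delta$ has spacing $2L/m\to0$. Extend $g_N$ to $\mathbb R$ as a step function that is constant on the lattice cells.

**Passing to the limit.** Along a subsequence, $g_N$ converges weak-$*$ in $L^\infty(\mathbb R)$ to some $g$ with $0\le g\le1$.

Fix $t\in\mathbb R$, and choose inputs with $\sum_ix_i\to t$. Then $\hat\Delta$ is a rescaled hypergeometric variable whose mean tends to $t$ and whose variance tends to $\nu$. Spread each of its atoms uniformly over its cell. By the hypergeometric local limit theorem [5, Chapter VII], the resulting density converges pointwise to the $\mathcal N(t,\nu)$ density $\varphi_\nu(\cdot-t)$. By Scheffé's lemma, it converges in $L^1$. So the acceptance probabilities tend to

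$$F(t)=\int g(u)\varphi_\nu(u-t)\,du.$$

Conditions (1) and (2) give $F(t)=e^tF(-t)$ and $F(0)\ge\kappa$.

**Solving the Gaussian problem.** A change of variable shows that

$$e^tF(-t)=\int e^{u-\nu/2}g(\nu-u)\,\varphi_\nu(u-t)\,du.$$

By uniqueness of the two-sided Laplace transform, $g(u)=e^{u-\nu/2}g(\nu-u)$ almost everywhere. This is the pointwise balance relation of the penalty method [11]. Together with $g\le1$, it implies $g(u)\le w(u-\nu/2)$. Hence

$$\kappa\le F(0)\le\int w(u-\nu/2)\varphi_\nu(u)\,du=2\Phi(-\sqrt\nu/2).\qquad∎$$

## F Proof of Corollary 2

The lower bound is Theorem 1. For the upper bound, choose $L'\to\infty$ with $L/L'\to0$ and $L'=o(\sqrt N)$.

At most $NL/L'=o(N)$ indices have $a_i>L'/N$. Evaluate all of them, and multiply $\rho$ by their $y_i$. Apply Theorem 2 with $\tau=2$ to the remaining $N(1-o(1))$ indices, using the common bound $L'/N$.

Reversing the proposal inverts the modified ratio, and folding these indices into $\rho$ leaves $\ell$ unchanged. So (1) and (2) carry over. Since $\nu=O(L'^2/N)\to0$, taking $\epsilon<1-\kappa$ gives gap ratio at least $\kappa$ for large $N$. The total cap is $N/2+o(N)+O(L'\log L')=(\frac12+o(1))N$. ∎
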